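\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\SUP}{\textbf{SUP}}
\newcommand{\En}{\mathrm{En}}

\begin{document}

\title{Supervisor Localization with Minimum Communication for Independent Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor localization replaces the monolithic supervisor of a discrete-event system by communicating local controllers, one for each agent. We study how little communication suffices. The agents have disjoint alphabets and must reproduce the monolithic closed behavior exactly. An event may trigger an instantaneous two-way session, whose price depends on its participants and not on message length. We minimize the worst-case long-run price per event over all deterministic protocols of this kind, with no bound on memory. On a shared bus, where all sessions have the same price, the minimum is attained by local state trackers with at most $N^2$ states, $N$ being the state size of the monolithic supervisor. We compute these trackers in time polynomial in $N$ and the numbers of agents and events. On every tree network with rational prices the minimum is rational, computable, and attained by finite-state controllers. On every connected network with rational prices, finite-state controllers within any given distance of the infimum can be computed. For eight agents with point-to-point communication, however, it is undecidable whether the infimum is at most one, and an optimal finite-state solution need not exist.
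\end{abstract}

\section{Introduction}

Cai and Wonham introduced \emph{supervisor localization} \cite{CW10,CW13} as a way of deriving distributed control from the monolithic supervisor of Ramadge--Wonham theory \cite{RW87}. The plant consists of independent agents, tied together only by the specification. Each agent receives a local state tracker and local control functions, and together the agents generate the same maximally permissive and nonblocking behavior as under monolithic supervision. To keep their trackers correct, they report some of their events to one another.

This construction does not say how much communication is needed. An event that matters to another agent at one state is reported at every occurrence, and it can happen that all events are reported. Cai and Wonham name minimal communication as a topic for future work \cite[Sec.~IV-A]{CW13}. The question is basic to the approach, since it asks how autonomous the agents can be without any loss of behavior. It cannot be answered by searching through the control covers of \cite{CW13}. A better protocol might report only some occurrences, choose its recipients at run time, send summaries, relay what it has heard, or use unbounded memory.

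In this paper we optimize over a class of protocols that allows all of these. When an event occurs, its owner may open a \emph{session}, whose participants pool their information. As in \cite{CW13}, communication is instantaneous. Sessions are priced by their participants, and the \emph{rate} of a protocol is its worst-case long-run price per event. For agents with disjoint alphabets we obtain three results.

First, we solve the problem on a shared bus, which includes the case of two agents. We introduce \emph{control boxes}, which describe what agents can safely do between sessions, and show that an optimal protocol can be built from them with $N^2$ states per agent. Here $N$ is the number of (flat) states of the monolithic supervisor. Such a protocol is computed in polynomial time, for any number of agents. Its set of communicated event occurrences is also minimal under inclusion, again among all protocols of the class.

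Second, we treat tree networks, such as the line of five robots in the Cluster Tool of \cite{CW13}. A session may now involve only part of the system, so the agents need never share a common view. We prove that finite memory still attains the optimum, which is therefore rational and computable. Our bound on the memory is nonelementary in the depth of the tree.

Third, we show what is possible in general. On any connected network the optimum can be approached effectively by finite-state controllers. Exact optimization is undecidable for eight fully connected agents that pay one unit for each agent contacted.

Communication among discrete-event controllers has been studied since \cite{WS96,BL00}; see \cite{SR16} for a survey. Rudie, Lafortune and Lin \cite{RLL03} compute, for two agents, policies that are minimal under inclusion. Wang, Lafortune and Lin \cite{WLL08} treat more agents in acyclic systems, and Ricker \cite{Ri08} compares protocols by their long-run frequency of communication. These works allow plants that are not products, and they use one-way messages, so their problems are not special cases of ours. On the other hand, they typically attach communication decisions to the transitions of a finite structure fixed beforehand. Abd Alrahman and Piterman \cite{AP23} remove unnecessary interactions by a bisimulation. To our knowledge, none of these methods gives the least rate over protocols with unrestricted memory.

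Our proofs draw on ideas from several other areas. Sessions are synchronizations in the sense of Zielonka \cite{Zi87}, except that their participants are chosen at run time. For fixed participants and qualitative objectives, distribution and control on trees are solved in \cite{KM13,GGMW13,MW14,LMP26}. From that line of work we take the recovery of a global state from local ones, and the elimination of a tree from its leaves. Local conditions that permit silence are familiar in distributed monitoring \cite{SSK07}, and our fixed-point iteration is modeled on the one for energy games \cite{BCDGR11}. The undecidability proof adapts Gimbert's use of two independent counting groups \cite{Gi22}, together with the propagation of a forced agreement as in \cite{BB15}. In our problem the control decisions are all prescribed, and the only freedom is in the communication.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:bus} and~\ref{sec:alg} give the theory and the algorithm for a bus. Sections~\ref{sec:tree} and~\ref{sec:gen} treat trees and general networks. Section~\ref{sec:case} works out an example, and Section~\ref{sec:concl} concludes.

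\section{Preliminaries on Monolithic Supervision}\label{sec:pre}

The plant is the synchronous product of finite automata $\textbf{P}_1,\dots,\textbf{P}_n$, $n\ge2$, called agents. Agent $k$ has alphabet $\Sigma_k$, and $\Sigma=\bigcup_k\Sigma_k$. For $s\in\Sigma^*$, let $s|_k$ be the string obtained by erasing the events outside $\Sigma_k$.

Given a regular specification, standard synthesis \cite{RW87} yields the maximally permissive nonblocking controlled behavior, which we suppose nonempty. Let $K$ be its prefix closure, and let
\[
\SUP=(Q,\Sigma,\delta,q_0),\qquad N=|Q|,
\]
be the minimal deterministic automaton generating $K$, with $\delta$ partial. We write $q\cdot s$ for $\delta(q,s)$, and call $(q,\sigma)$ a \emph{transition} if $q\cdot\sigma$ is defined. Put
\[
K_q=\{s\in\Sigma^*\mid q\cdot s\text{ is defined}\},\qquad \En_k(q)=K_q\cap\Sigma_k .
\]
Minimality means that every state is reachable and that $K_q=K_{q'}$ implies $q=q'$.

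A distributed implementation that generates $K$ is safe, maximally permissive and nonblocking, and never disables an eligible uncontrollable event. We therefore work with $K$ alone. In particular, we do not ask the agents to announce when a marked string has been completed.

\section{Problem Formulation}\label{sec:prob}

\noindent\emph{Assumption 1.} The alphabets $\Sigma_k$ are pairwise disjoint. Agent $k$, the \emph{owner} of the events in $\Sigma_k$, observes these events and decides from its own state which of them are enabled.

\noindent\emph{Assumption 2.} Communication is triggered only by event occurrences. It is two-way and reliable, and it is completed before the next event. Controllers are deterministic and have no clock.

Both assumptions hold throughout the paper.

A \emph{network} is a connected graph on $[1,n]$ with a rational price $c(A)\ge0$ for every nonempty connected set $A$ of agents, where singletons have price $0$. We distinguish three kinds.
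\begin{itemize}
\item On a \emph{bus}, $c(A)=1$ whenever $|A|\ge2$.
\item In a \emph{tree network} the graph is a tree and the prices are arbitrary. For instance, $c(A)$ may be the total price of the links inside $A$.
\item In the \emph{point-to-point network} the graph is complete and $c(A)=|A|-1$.
\end{itemize}

\begin{defn}\label{def:prot}
A \emph{protocol} $\Pi$ gives each agent $k$ a set $X_k$ of tracker states, possibly infinite, an initial state $x_k^0$, and a local control function $g_k:X_k\to Pwr(\Sigma_k)$. It also has a \emph{session rule}. The arguments of this rule are an event $\sigma$, a connected set $A$ containing the owner of $\sigma$, and states $x_A\in X_A:=\prod_{k\in A}X_k$. Its answer is either ``call $j$'', for some $j\notin A$ adjacent to $A$, or ``close with $x'_A$'', for some $x'_A\in X_A$. The protocol is \emph{finite-state} if every $X_k$ is finite.
\end{defn}

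A \emph{configuration} is a tuple $x=(x_1,\dots,x_n)$. At $x$ any event $\sigma\in g_k(x_k)$ may occur. The rule is then applied repeatedly, starting from $A=\{k\}$ and adding each called agent, until it closes. The final set $A$ is the \emph{session} of this occurrence. Its members take the states $x'_A$, and the other agents keep theirs. We call $(\sigma,A,x_A,x'_A)$ a \emph{move}, with price $c(A)$. The move is \emph{silent} if $A=\{k\}$.

A \emph{run} is a finite sequence of moves from $x^0$. It is determined by its event string, and $L(\Pi)$ denotes the set of these strings. We say that $\Pi$ \emph{realizes} $q\in Q$ if $L(\Pi)=K_q$. A protocol that realizes $q_0$ is a \emph{localization} of \SUP.

By Assumption~1 the state of $\textbf{P}_k$ can be kept inside $x_k$, so $g_k$ lists the events that are both eligible and enabled. The controllers of \cite{CW10,CW13} then correspond to protocols in which each event always has the same session. A localization always exists, since every agent can track \SUP\ if every event calls all agents.

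Let $c(r)$ be the total price of a sequence $r$ of moves, and $|r|$ its length. The \emph{rate} of $\Pi$ and the \emph{optimal rate} are
\[
R(\Pi)=\limsup_{t\to\infty}\frac1t\max\{c(r)\mid r\text{ a run},\ |r|\le t\},\qquad
R^*=\inf\{R(\Pi)\mid\Pi\text{ a localization}\}.
\]
The \emph{Minimum Communication Problem} is the following: given \SUP\ and a network, compute $R^*$ and construct a localization of rate $R^*$.

We close the section with some elementary facts. For $\lambda\ge0$, define the \emph{excess} of $r$ by $e_\lambda(r)=c(r)-\lambda|r|$. We say that $\Pi$ has \emph{bounded excess} if $e_\lambda$ is bounded above on its runs. This holds if $\lambda>R(\Pi)$, and it implies $\lambda\ge R(\Pi)$. For rational $\lambda$ all excesses are integer multiples of one fixed rational, so a nonempty set of excesses that is bounded above has a maximum.

If $\Pi$ is finite-state, a run splits into cycles of configurations and a path of bounded length. Hence $R(\Pi)$ is the largest mean price of a reachable cycle, or $0$ if there is none. This number is rational and computable, and the excess is bounded also at $\lambda=R(\Pi)$. Whether a finite-state protocol is a localization is decidable by comparing two finite automata.

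\begin{lem}\label{lem:basic}
Let $\Pi$ realize a state $p$.
\begin{enumerate}
\item[(i)] A move with session $A$ that is possible at $x$ is possible at every configuration that agrees with $x$ on $A$. Hence two moves with disjoint sessions, possible in succession or at the same configuration, can be made in either order with the same result.
\item[(ii)] If a run with string $s$ ends at $x$, then $q(x):=p\cdot s$ depends only on $x$. The protocol restarted at $x$ realizes $q(x)$, and $g_k(x_k)=\En_k(q(x))$ for all $k$.
\item[(iii)] If $\sigma$ occurs at such an $x$ and $\En_j(q(x)\cdot\sigma)\ne\En_j(q(x))$, then its session contains $j$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), note that a move reads and writes only the states of its session. For (ii), the strings that can occur from $x$ form $K_{p\cdot s}$, and \SUP\ is minimal. In (iii), $g_j(x_j)$ must change by (ii), so $x_j$ must change.
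\end{proof}

\section{Optimal Localization on a Bus}\label{sec:bus}

On a bus the rate is the worst-case fraction of event occurrences that are communicated. We first construct a finite family of protocols, and then show that no protocol does better than the best member of this family.

\subsection{Construction Procedure}

A \emph{box} is a language $S=\{s\in\Sigma^*\mid(\forall k)\ s|_k\in S_k\}$, where each $S_k\subseteq\Sigma_k^*$ is nonempty and prefix-closed.

\begin{defn}\label{def:box}
A box $S$ is a \emph{control box at} $q\in Q$ if for every $s\in S$:
\begin{enumerate}
\item[(i)] $q\cdot s$ is defined and equals $q\cdot(s|_1)\cdots(s|_n)$;
\item[(ii)] $\En_k(q\cdot s)=\En_k(q\cdot s|_k)$ for every $k$.
\end{enumerate}
\end{defn}

By (i), the way in which the agents' events interleave does not affect the state. By (ii), each agent makes correct control decisions by supposing that the others have been idle. A box contained in a control box at $q$ is again a control box at $q$.

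For a set $E$ of transitions, let $S_k(q,E)$ consist of the strings in $\Sigma_k^*$ that label paths from $q$ within $E$, and let $S(q,E)$ be the resulting box. In the other direction, for $U\subseteq\Sigma^*$ put
\[
E(q,U)=\{(q\cdot s|_k,\ \sigma)\mid k\in[1,n],\ \sigma\in\Sigma_k,\ s\sigma\text{ is a prefix of a string of }U\}.
\]
We say that $E(q,U)$ is \emph{defined} if all these pairs exist and are transitions. In that case $U\subseteq S(q,E(q,U))$. A control box need not be regular, but the next lemma shows that those given by sets of transitions suffice.

\begin{lem}\label{lem:sat}
(i) For a control box $S$ at $q$ there is a function $\Phi$ such that $q\cdot s=\Phi(q\cdot s|_1,\dots,q\cdot s|_n)$ for all $s\in S$.

(ii) A language $U$ lies in some control box at $q$ if and only if $E(q,U)$ is defined and $S(q,E(q,U))$ is a control box at $q$.
\end{lem}

\begin{proof}
(i) Suppose that $s,s'\in S$ have the same projections except for $u=s|_k$ and $u'=s'|_k$, and that $q\cdot u=q\cdot u'$. Let $w$ be the concatenation of the other projections. By Definition~\ref{def:box}(i),
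\[
q\cdot s=q\cdot uw=q\cdot u'w=q\cdot s' .
\]
Changing one projection at a time shows that $\Phi$ is well defined on $Y=\prod_k\{q\cdot u\mid u\in S_k\}$.

(ii) Only necessity needs proof. Let $U\subseteq S$ with $S$ a control box. The set $E=E(q,S)$ is defined and contains $E(q,U)$, so it suffices to show that $S(q,E)$ is a control box.

Let $y\in Y$. By Definition~\ref{def:box}(ii), $\En_k(\Phi(y))=\En_k(y_k)$ for all $k$. Suppose that $(y_k,\sigma)\in E$ with $\sigma\in\Sigma_k$. Choose $u_j\in S_j$ with $q\cdot u_j=y_j$ for all $j$, and with $u_k\sigma\in S_k$. Both $u_1\cdots u_n$ and $u_1\cdots u_n\sigma$ lie in $S$. Therefore $\Phi(y)\cdot\sigma=\Phi(y')$, where $y'\in Y$ is obtained from $y$ by replacing $y_k$ with $y_k\cdot\sigma$.

By induction on $|s|$, the formula in (i) now holds for every $s\in S(q,E)$. Its right side depends only on the projections of $s$, which gives condition (i) of Definition~\ref{def:box}. Condition (ii) follows from $\En_k(\Phi(y))=\En_k(y_k)$.
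\end{proof}

Now suppose that for each $q\in Q$ we have a set $E^q$ such that $S(q,E^q)$ is a control box at $q$, with function $\Phi^q$. The associated \emph{box protocol}, started at $p\in Q$, is built as follows.

\noindent(P1) A tracker state is a pair $(q,y)\in Q\times Q$, initially $(p,p)$. The \emph{anchor} $q$ is the state of \SUP\ after the last communication, and $y$ is the state obtained from $q$ by the agent's own events since then.

\noindent(P2) The local control function is $g_k(q,y)=\En_k(y)$.

\noindent(P3) Let $\sigma\in\Sigma_k$ occur while agent $k$ is in state $(q,y_k)$. If $(y_k,\sigma)\in E^q$, the agent moves silently to $(q,y_k\cdot\sigma)$. Otherwise all agents are called, and all move to $(q',q')$, where $q'=\Phi^q(y_1,\dots,y_n)\cdot\sigma$.

To evaluate $\Phi^q$ it suffices to read from $q$ one stored path to each $y_j$. Thus in a session each agent need only report one state of \SUP\ and learn one. A \emph{phase} from $q$ is a string $s\sigma\in K_q$ with $s\in S(q,E^q)$ and $s\sigma\notin S(q,E^q)$. Every run consists of phases, each of price $1$, followed by a silent tail.

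\begin{prop}\label{prop:boxprot}
A box protocol started at $p$ realizes $p$. Its rate is either $0$ or a fraction $i/j$ with $1\le i\le N$ and $1\le j\le nN^2$.
\end{prop}

\begin{proof}
Suppose that the anchor $q$ was the true state of \SUP\ when it was set, and that $s\in S(q,E^q)$ has occurred since. Then $y_k=q\cdot s|_k$, and agent $k$ enables exactly $\En_k(q\cdot s)$ by Definition~\ref{def:box}(ii). If $\sigma$ ends the phase, the new anchor is $q\cdot s\sigma$ by Lemma~\ref{lem:sat}(i). The first claim follows by induction.

A cycle of positive price is a closed sequence of phases. It splits into cycles that repeat no anchor, one of which has at least the same mean price. Within a phase, each agent's silent path may be replaced by a simple path with the same end. This preserves the next anchor and does not lower the mean. Hence a positive maximum mean is attained by at most $N$ phases, each of length at most $n(N-1)+1\le nN$.
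\end{proof}

\subsection{Necessary Structure}

\begin{lem}\label{lem:silent}
Let $\Pi$ be any protocol that realizes a state, and let $x$ be a reachable configuration. The strings that occur from $x$ by silent moves only form a control box at $q(x)$.
\end{lem}

\begin{proof}
Let $S_k$ be the set of such strings in $\Sigma_k^*$. A silent move reads and writes only the state of its owner. Hence $s$ occurs silently exactly when $s|_k\in S_k$ for all $k$, and the state of agent $k$ after $s$ is its state after $s|_k$. Both conditions of Definition~\ref{def:box} now follow from Lemma~\ref{lem:basic}(ii).
\end{proof}

A general protocol may use a different control box after every history. We show that one box for each state is enough. Fix a rational $\lambda>0$ with denominator $d$, and define
\[
V^*(q)=\inf_{\Pi\text{ realizing }q}\ \sup_{r\text{ a run of }\Pi}e_\lambda(r).
\]
This is either $\infty$ or an element of $\frac1d\mathbb N=\{0,\frac1d,\frac2d,\dots\}$, and in the latter case the infimum is attained. For any $V:Q\to\frac1d\mathbb N$ put
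\begin{equation}\label{eq:U}
U_V(q)=\{s\in K_q\mid 1-\lambda|s|+V(q\cdot s)>V(q)\}.
\end{equation}
Think of $V(q)$ as the reserve required at $q$, and of $\lambda$ as an income per event. Then $U_V(q)$ consists of the strings along which the agents cannot afford to communicate even once.

\begin{defn}
A function $V:Q\to\frac1d\mathbb N$ is a \emph{budget} if, for every $q$, the language $U_V(q)$ lies in a control box at $q$.
\end{defn}

By Lemma~\ref{lem:sat}(ii), every budget $V$ admits a box protocol with $U_V(q)\subseteq S(q,E^q)$ for all $q$. We say that such a protocol \emph{respects} $V$.

\begin{prop}\label{prop:budget}
(i) A box protocol that respects a budget $V$ and is started at $q$ has excess at most $V(q)$ on every run. In particular $V^*\le V$.

(ii) If $V^*(q_0)<\infty$, then $V^*$ is a budget and $V^*(q)\le N$ for all $q$.
\end{prop}

\begin{proof}
(i) A phase $s$ from an anchor $p$ lies outside $U_V(p)$. Its excess $1-\lambda|s|$ is therefore at most $V(p)-V(p\cdot s)$. Sum over the phases, and use that $V\ge0$ and that the silent tail has excess at most $0$.

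(ii) Suppose $V^*(q)<\infty$, and let $\Pi$ attain it. Restarting $\Pi$ after a run $r$ with string $s$ gives a protocol that realizes $q\cdot s$. Hence
\begin{equation}\label{eq:restart}
e_\lambda(r)+V^*(q\cdot s)\le V^*(q).
\end{equation}
Taking $q=q_0$ shows that $V^*$ is finite everywhere, so (\ref{eq:restart}) is available at every $q$. If $r$ contains a move that is not silent, then $e_\lambda(r)\ge1-\lambda|s|$, and (\ref{eq:restart}) gives $s\notin U_{V^*}(q)$. Thus $\Pi$ executes all of $U_{V^*}(q)$ silently. By Lemma~\ref{lem:silent}, $V^*$ is a budget.

Take a box protocol that respects $V^*$. By (i) its excess is bounded from every starting state, so every closed sequence of phases has excess at most $0$. Deleting such sequences from a run leaves fewer than $N$ phases. Every run therefore has excess at most $N$, whatever the starting state.
\end{proof}

\begin{thm}\label{thm:bus}
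On a bus, some box protocol is a localization of rate $R^*$. Thus $N^2$ tracker states per agent suffice for optimality among all protocols. Moreover, for rational $\lambda>0$, a budget exists if and only if $\lambda\ge R^*$, and then $V^*$ is the least budget.
\end{thm}

\begin{proof}
For every rational $\lambda>R^*$ some localization has bounded excess. By Proposition~\ref{prop:budget}, some box protocol started at $q_0$ then has rate at most $\lambda$. There are finitely many box protocols, so one of them has rate $R^*$.

This protocol is finite-state, so it has bounded excess for every $\lambda\ge R^*$. For these $\lambda$, Proposition~\ref{prop:budget} shows that $V^*$ is the least budget. Conversely, a budget yields a localization of rate at most $\lambda$.
\end{proof}

\begin{rem}
On any network, the worst-case fraction of occurrences that a localization communicates is at least the optimal bus rate. For two agents, every network with a positive price is a bus up to scaling.
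\end{rem}

\section{Polynomial-Time Localization Algorithm}\label{sec:alg}

There may be exponentially many control boxes at a state, and in general none is largest. The algorithm avoids choosing among them. For a given $V$, formula (\ref{eq:U}) says which strings must be silent, and by Lemma~\ref{lem:sat}(ii) only one box has to be tested. If the test fails at $q$, the reserve at $q$ is raised.

We obtain a second kind of optimality at the same time. Let $\mathrm{Com}(\Pi)$ be the set of nonempty strings of $K$ whose last move in $\Pi$ is not silent. In the spirit of \cite{RLL03}, call a localization $\Pi$ \emph{minimal} if no localization $\Pi'$ has $\mathrm{Com}(\Pi')\subsetneq\mathrm{Com}(\Pi)$.

\begin{thm}\label{thm:alg}
On a bus, the algorithm below runs in time polynomial in $N$, $n$ and $|\Sigma|$. It returns $R^*$ and a minimal localization of rate $R^*$ with at most $N^2$ tracker states per agent. In every run of length $t$, this localization communicates at most $R^*t+N$ times.
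\end{thm}

In the pseudocode, $\lambda_0=1/(nN^2+1)$, and $\Lambda$ consists of $\lambda_0$ and the fractions $i/j$ of Proposition~\ref{prop:boxprot}. A transition $(y,\sigma)$ with $\sigma\in\Sigma_k$ is \emph{accessible} for $(q,E)$ if $y=q\cdot u$ for some $u\in S_k(q,E)$.

\begin{algorithmic}[1]
\Procedure{Main}{}
\State find the least $\lambda\in\Lambda$ for which \Call{Budget}{$\lambda$} returns a function $V$
\For{$q\in Q$}
\State $E^q:=E(q,U_V(q))$
\While{some $e\notin E^q$ is accessible for $(q,E^q)$ and $S(q,E^q\cup\{e\})$ is a control box at $q$}
\State $E^q:=E^q\cup\{e\}$
\EndWhile
\EndFor
\State \textbf{return} the box protocol started at $q_0$, with rate $0$ if $\lambda=\lambda_0$ and rate $\lambda$ otherwise
\EndProcedure
\Function{Budget}{$\lambda$}
\State $V:=0$; \ $d:=$ the denominator of $\lambda$
\While{there is $q$ such that $U_V(q)$ lies in no control box at $q$}
\State $V(q):=V(q)+1/d$
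\If{$V(q)>N$} \textbf{return} failure \EndIf
\EndWhile
\State \textbf{return} $V$
\EndFunction
\end{algorithmic}

The tuples $(y_1,\dots,y_n)$ can be exponentially numerous, so the box test must avoid listing them.

\begin{lem}\label{lem:test}
Whether $S(q,E)$ is a control box at $q$ can be decided in time polynomial in $N$, $n$ and $|\Sigma|$.
\end{lem}

\begin{proof}
Write $S_k=S_k(q,E)$, and complete \SUP\ with a dump state $\bot$. We claim that $S(q,E)$ is a control box exactly when, for all $k$ and all $v\in S_1\cdots S_{k-1}$, $u\in S_k$, $w\in S_{k+1}\cdots S_n$,
\begin{equation}\label{eq:test}
q\cdot vuw=q\cdot vwu\ne\bot\quad\text{and}\quad\En_k(q\cdot vuw)=\En_k(q\cdot u).
\end{equation}
Necessity is immediate. For sufficiency we prove Definition~\ref{def:box}(i) by induction on length. Let $s\sigma$ be in the box, with $\sigma\in\Sigma_k$. Put $v=(s|_1)\cdots(s|_{k-1})$, $u=s|_k$ and $w=(s|_{k+1})\cdots(s|_n)$. The induction hypothesis and two uses of (\ref{eq:test}) give
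\[
q\cdot s\sigma=q\cdot vuw\sigma=q\cdot vwu\sigma=q\cdot v(u\sigma)w\ne\bot .
\]
Condition (ii) is then the second half of (\ref{eq:test}).

For fixed $k$, each of the three languages is accepted by a nondeterministic automaton with at most $nN$ states. By a search in the product of that automaton with up to three copies of \SUP, we can decide whether one string of the language takes up to three given states to given targets. Now enumerate the tuples $(a,a',b,b',b'',y)\in(Q\cup\{\bot\})^6$, and keep those for which
\[
(\exists v)\ q\cdot v=a,\qquad
(\exists u)\ (q,a,b)\cdot u=(y,a',b'),\qquad
(\exists w)\ (a,a')\cdot w=(b,b'').
\]
Since $v,u,w$ range independently, the triples $(b'',b',y)$ so obtained are exactly the triples $(q\cdot vuw,\ q\cdot vwu,\ q\cdot u)$. We check (\ref{eq:test}) on each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Rate.} Any function returned by \textsc{Budget} is a budget, so the call fails if $\lambda<R^*$. Let $\lambda\ge R^*$. We show that $V\le V^*$ throughout the call. If $V\le V^*$ and $V(q)=V^*(q)$, then $U_V(q)\subseteq U_{V^*}(q)$. The latter lies in a control box, so $V(q)$ is not raised. If $V(q)<V^*(q)$, raising it by $1/d$ preserves the inequality. Since $V^*\le N$, the call succeeds.

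By Theorem~\ref{thm:bus} and Proposition~\ref{prop:boxprot}, line~2 thus finds $\lambda=R^*$ if $R^*>0$, and $\lambda=\lambda_0$ otherwise. Lines~4--6 give a box protocol that respects $V$, so its excess is at most $N$. This settles the case $R^*>0$. If $\lambda=\lambda_0$, the rate is less than $1/(nN^2)$, and hence is $0$ by Proposition~\ref{prop:boxprot}. Then no run repeats an anchor, and every run has fewer than $N$ phases.

\emph{Minimality.} Let $\Pi$ be the output. All transitions in $E^q$ are accessible, so $E(q,S(q,E^q))=E^q$. Suppose that a localization $\Pi'$ has $\mathrm{Com}(\Pi')\subsetneq\mathrm{Com}(\Pi)$. A string in the difference has the form $s_0s\sigma$, where $s_0$ is a sequence of phases of $\Pi$ leading to an anchor $q$, and $s\sigma$ is a phase from $q$. Say $\sigma\in\Sigma_k$.

After $s_0$, the protocol $\Pi'$ executes every string of $S(q,E^q)$ silently, and it also executes $s\sigma$ silently. By Lemmas~\ref{lem:silent} and~\ref{lem:sat}(ii), the set $E^q\cup\{(q\cdot s|_k,\sigma)\}$ defines a control box at $q$. The added transition is accessible and is not in $E^q$. This contradicts the exit condition at line~5.

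\emph{Time.} The set $\Lambda$ has at most $nN^3+1$ elements, with denominators $d\le nN^2+1$. A call of \textsc{Budget} makes at most $N(Nd+1)$ increments. Since $V\le N$, all strings of $U_V(q)$ have length less than $(N+1)d$. Whether $s$ is a prefix of such a string depends only on the pair $(q\cdot s,|s|)$, and a backward search finds these pairs. For each $k$, a forward search through the triples $(q\cdot s,\ q\cdot s|_k,\ |s|)$ then computes $E(q,U_V(q))$ or finds that it is undefined. Lemmas~\ref{lem:sat}(ii) and~\ref{lem:test} complete the test. Finally, line~6 is executed at most $N|\Sigma|$ times for each $q$.
\end{proof}

\section{Optimal Localization on Tree Networks}\label{sec:tree}

When prices depend on the participants, an optimal protocol may never call all agents together, and there is no common anchor. On a tree we can nevertheless bound the memory, one agent at a time.

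\begin{thm}\label{thm:tree}
On every tree network, $R^*$ is attained by a finite-state localization. The number $R^*$ is rational, and both it and such a localization can be computed.
\end{thm}

\subsection{Rearranging Runs}

Root the tree and number the agents so that parents precede their children. Let $T_k$ be the subtree rooted at $k$. The \emph{top} of a connected set $A$ is its least element $t$; thus $A\subseteq T_t$. Products indexed by agents are taken in increasing order.

Write $h\sim h'$ if two sequences of moves differ by exchanges of adjacent moves with disjoint sessions. By Lemma~\ref{lem:basic}, such exchanges take a run of a localization to a run with the same final configuration, the same state of \SUP, and the same excess.

\begin{lem}\label{lem:log}
For each agent $k$ let $u_k$ be a sequence of moves with sessions inside $T_k$. Let $m$ be a move whose session $A$ has top $t$. Put $u'_t=(\prod_{k\in A}u_k)\,m$, let $u'_k$ be empty for $k\in A\setminus\{t\}$, and let $u'_k=u_k$ for $k\notin A$. Then the sessions of $u'_k$ lie inside $T_k$, and
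\[
\Big(\prod_k u_k\Big)m\ \sim\ \prod_k u'_k .
\]
\end{lem}

\begin{proof}
The first claim holds because $A\subseteq T_t$. Let $j\notin A$ and $j>t$. Then $t\notin T_j$, so every path from $T_j$ to $t$ passes through $j$. Since $A$ is connected, $T_j\cap A=\emptyset$, and $u_j$ commutes with $m$. If $k\in A$ and $k>j$, then neither of $j,k$ is an ancestor of the other. So $T_j\cap T_k=\emptyset$, and $u_j$ commutes with $u_k$. We can therefore move the factors $u_k$, $k\in A$, and then $m$ leftward to position $t$.
\end{proof}

\subsection{Reduction to Finite Memory}

The idea is that an agent replaces what has happened in its subtree, since its last session with its parent, by the history of greatest excess that has the same effect. There are finitely many effects. The parent can therefore hand the agent a finite table of instructions, valid until they next meet.

\begin{prop}\label{prop:node}
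Let $\lambda>0$ be rational, and let $\Pi$ be a localization with bounded excess on a tree network. Let $v$ be an agent such that $X_k$ is finite for all $k\in D:=T_v\setminus\{v\}$. Then there is a localization $\Pi'$ with bounded excess in which all agents of $T_v$ have finite state sets. Their sizes are bounded by a computable function of $N$, $n$, $|\Sigma|$ and $|X_D|$. Outside $T_v$, only the state set of the parent of $v$ is changed.
\end{prop}

\begin{proof}
Write $T=T_v$, and let $p$ be the parent of $v$ if there is one.

\emph{Types and representatives.} A move $m=(\sigma,A,x_A,x'_A)$ of $\Pi$ induces a partial map on $Q$, namely $q\mapsto q\cdot\sigma$. It also induces a partial map on $X_D$, which applies to the tuples that agree with $x_A$ on $A\cap D$ and overwrites these coordinates by $x'_A$. Let the \emph{type} $\theta(m)$ be this pair of maps. By composition from left to right, $\theta$ extends to a homomorphism from sequences of moves into a finite monoid $\Theta$ of pairs of partial maps. We write $1$ for its identity. Note that $\theta(m)$ does not depend on the old or new state of $v$.

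Call $(\xi,\tau)\in X_T\times\Theta$ \emph{proper} if $\xi$ is the restriction of a reachable configuration of $\Pi$, and some sequence of type $\tau$ with sessions inside $T$ is possible from $\xi$. All such sequences extend one fixed run of $\Pi$, so their excesses are bounded above. Let $h(\xi,\tau)$ be one of greatest excess, and let $\hat x(\xi,\tau)\in X_v$ be the state of $v$ after it. For other pairs choose $\hat x(\xi,\tau)$ arbitrarily. The empty sequence has type $1$, so $h(\xi,1)$ has nonnegative excess.

\emph{The protocol $\Pi'$.} Each $k\in D$ stores a type $\tau_k$ in addition to $x_k$. The parent stores some $\xi\in X_T$ in addition to $x_p$. Agent $v$ stores only a type $\tau$ and a table $\mathrm{tab}(\xi)$, described below. Initially all types are $1$ and $\xi=x^0_T$. If $v$ is the root, $\xi$ is the constant $x^0_T$.

To \emph{decode} a configuration of $\Pi'$, give $v$ the state $\hat x(\xi,\tau)$ and drop the added components. The protocol $\Pi'$ enables events and calls agents as $\Pi$ does at the decoded configuration. Let $m$ be the resulting move of $\Pi$, with session $A$. The members of $A$ other than $v$ update their components $x_k$ as in $m$. Put $\mu=(\prod_{k\in A\cap D}\tau_k)\,\theta(m)$. Since $A$ is connected, there are four cases.
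\begin{enumerate}
\item[(a)] $A\cap T=\emptyset$. Nothing else changes.
\item[(b)] $A\subseteq D$. The top of $A$ stores $\mu$, and the other members store $1$.
\item[(c)] $v\in A\subseteq T$. Agent $v$ replaces $\tau$ by $\tau\mu$, and the members of $A\cap D$ store $1$.
\item[(d)] $v,p\in A$. The parent replaces $\xi$ by $\xi'$, where $\xi'_v$ is the state that $m$ gives to $v$, and $\xi'_D$ is the image of $\xi_D$ under $\tau\mu$. Agent $v$ receives $\mathrm{tab}(\xi')$, and all members of $A\cap T$ store the type $1$.
\end{enumerate}

The table $\mathrm{tab}(\xi)$ has one entry for each $\tau\in\Theta$. This entry contains $g_v(\hat x(\xi,\tau))$. For every event, every connected $A$ with $v\in A\subseteq T$, and every element of $X_{A\setminus\{v\}}$, it also contains the answer of the session rule of $\Pi$ when $v$ is in state $\hat x(\xi,\tau)$, with the new state of $v$ omitted.

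The number of possible tables is bounded by a computable function of $N$, $n$, $|\Sigma|$ and $|X_D|$. While a session contains $v$ but not $p$, the table supplies everything that is needed. Once it contains both, $\xi$ itself is available. So $\Pi'$ is a protocol in the sense of Definition~\ref{def:prot}, with the stated sizes. On arguments that never arise, its rule is arbitrary.

\emph{Correctness.} We prove the following by induction on a run $r'$ of $\Pi'$, with string $s$. The stored pair $(\xi,\tau)$ is proper, and $\Pi$ has a run
\begin{equation}\label{eq:virtual}
r\ h(\xi,\tau)\prod_{k\in D}u_k
\end{equation}
with these properties:
\begin{enumerate}
\item[(I1)] $r$ ends in a configuration whose restriction to $T$ is $\xi$, and each $u_k$ has type $\tau_k$ and sessions inside $T_k$;
\item[(I2)] the run (\ref{eq:virtual}) ends at the decoded configuration, and its string leads to $q_0\cdot s$ in \SUP;
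\item[(I3)] its excess is at least $e_\lambda(r')$.
\end{enumerate}
Initially take $r$ and all $u_k$ empty. The properties hold because $h(\xi,1)$ acts as the identity on $Q$ and $X_D$ and has nonnegative excess.

Let $\Pi'$ now execute $\sigma$, imitating the move $m$. By (I2) we can append $m$ to (\ref{eq:virtual}). The extended run leads to $q_0\cdot s\sigma$, and the two excesses change by the same amount. It remains to restore the form (\ref{eq:virtual}). We use Lemma~\ref{lem:log} with $u_k$ empty for $k\notin D$.

In case (a), $m$ commutes with everything after $r$, and we absorb it into $r$. In case (b), Lemma~\ref{lem:log} supplies new sequences $u_k$ of the required types. In cases (c) and (d) the top of $A$ precedes all of $D$, and the lemma rearranges the extended run as
\[
r\,h'\prod_{k\in D\setminus A}u_k,\qquad\text{where}\quad h'=h(\xi,\tau)\Big(\prod_{k\in A\cap D}u_k\Big)m\quad\text{has type }\tau\mu .
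\]

In case (c) the sessions of $h'$ lie inside $T$, so $(\xi,\tau\mu)$ is proper. Replace $h'$ by $h(\xi,\tau\mu)$. The two sequences have the same effect on $Q$ and on $X_D$, and neither affects an agent outside $T$. The remaining $u_k$ involve only agents of $D$, so they are still possible. Thus the replacement changes only the final state of $v$, which becomes $\hat x(\xi,\tau\mu)$. It does not lower the excess.

In case (d) take $rh'$ as the new $r$. Its final configuration restricts to $\xi'$. Insert $h(\xi',1)$ after it. Again only the final state of $v$ changes, this time to $\hat x(\xi',1)$, and the excess does not decrease. This completes the induction.

By (I2) and Lemma~\ref{lem:basic}(ii), the events that $\Pi'$ enables after $s$ are exactly those defined at $q_0\cdot s$. Hence $L(\Pi')=K$. By (I3), $\Pi'$ has bounded excess.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
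Let $\lambda>R^*$ be rational, and take a localization with bounded excess. Apply Proposition~\ref{prop:node} to $v=n,n-1,\dots,1$. At each step the descendants of $v$ have already been made finite, and its parent has not yet been treated. The result is a localization of rate at most $\lambda$ with at most $M$ states per agent. Here $M$ is computable from $N$, $n$ and $|\Sigma|$, and does not depend on $\lambda$.

Up to renaming of states there are finitely many protocols of this size. Enumerate them, keep the localizations, and choose one of least rate. Its rate is rational and is at most every rational $\lambda>R^*$, so it equals $R^*$.
\end{proof}

\begin{rem}
The bound $M$ is a tower of exponentials whose height grows linearly with the depth of the tree. Unlike Theorem~\ref{thm:alg}, Theorem~\ref{thm:tree} does not give a practical algorithm.
\end{rem}

\section{General Networks}\label{sec:gen}

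\subsection{Approximation}

By Lemma~\ref{lem:basic}(ii), the agents together always hold enough information to recover the state of \SUP. An occasional session of all agents therefore lets them forget the past.

\begin{thm}\label{thm:approx}
Given \SUP, any network, and a rational $\varepsilon>0$, one can compute a finite-state localization of rate at most $R^*+\varepsilon$.
\end{thm}

\begin{proof}
Choose a positive integer $H\ge c([1,n])/\varepsilon$. Let $\lambda>R^*$ be rational, and let $\Pi$ be a localization with bounded excess. For each $q\in Q$ choose a run $r_q$ of greatest excess among the runs of $\Pi$ that lead to $q$. Let $x^q$ be its final configuration.

We define a protocol $\Pi'$ that works in rounds, the first with anchor $q_0$. A round with anchor $q$ simulates $\Pi$ from $x^q$. Each agent stores a term, which is $q$ at the start of the round. After an event $\sigma$ with session $A$, all members of $A$ store the term made of $\sigma$, $A$ and their previous terms. An agent's term determines its simulated state and the number of its own events in the round.

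When some agent executes its $H$th event of the round, the session is extended to all agents. Their terms determine the simulated configuration after this move, and hence the state $q'$ of \SUP. A round with anchor $q'$ then begins. Clearly $\Pi'$ is a localization. A complete round has between $H$ and $nH$ events, so the number of terms has a bound $M$ computable from $N$, $n$, $|\Sigma|$ and $H$.

Suppose that a round, complete or not, simulates a sequence $h$ leading from $q$ to $q'$. Then $r_qh$ is a run of $\Pi$, so $e_\lambda(h)\le e_\lambda(r_{q'})-e_\lambda(r_q)$. These inequalities telescope, and the total simulated excess is bounded. The extended sessions add at most $c([1,n])$ per $H$ events. Hence $R(\Pi')\le\lambda+\varepsilon$.

Since $M$ does not depend on $\lambda$, the best localization with at most $M$ states per agent has rate at most $R^*+\varepsilon$. It can be found by enumeration.
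\end{proof}

\subsection{Undecidability of the Exact Problem}

The error $\varepsilon$ cannot be removed, even though the controlled behavior is given and only the communication remains to be chosen.

\begin{thm}\label{thm:undec}
On the point-to-point network with eight agents, it is undecidable, given \SUP, whether $R^*\le1$. For some \SUP\ on this network, no finite-state localization has rate $R^*$.
\end{thm}

\begin{proof}
We use deterministic two-counter machines. Such a machine has finitely many lines, one of which halts. Every other line either increments a counter and jumps, or tests a counter for zero, decrements it if it is positive, and jumps according to the test. A \emph{machine state} is $\gamma=(\ell,\nu)$, with $\ell$ a line and $\nu\in\mathbb N^2$. It is undecidable whether a given machine halts from its initial state $\gamma_0=(\ell_0,(0,0))$ \cite{Mi67}. Call two machine states \emph{linked} if they are equal or one is the successor of the other.

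\emph{The language $K$.} The agents are $C_1,C_2,I_1,I_2,J_1,J_2,B_0,B_1$. The \emph{main events} are listed below, where $i\in\{1,2\}$, $j\in\{0,1\}$, and $\ell$ ranges over the lines.
\[
\begin{array}{l|cccccccc}
\text{event}&a_i&b_i&a_0&b_0&\pi&\pi_j&\alpha_\ell&\beta_\ell\\\hline
\text{owner}&C_i&C_i&I_1&J_1&B_0&B_j&I_1&J_1\\
\text{partner}&I_i&J_i&I_2&J_2&B_1&C_1&\text{none}&\text{none}
\end{array}
\]
Let $w$ be a string of main events. We say that $I$ \emph{reads} $(\ell,\nu)$ in $w$ if the projection of $w$ onto $a_1$, $a_0$ and the $\alpha$'s is $a_1^{\nu_1}a_0\alpha_\ell$, and its projection onto $a_2,a_0$ is $a_2^{\nu_2}a_0$. Reading by $J$ is defined in the same way with $b$ and $\beta$. Call $w$ \emph{paced} if, for $i=1,2$, its projection onto $a_i,b_i$ is a prefix of $a_ib_ia_ib_i\cdots$. Set $F(w)=1$ if at least one of the following holds, and $F(w)=0$ otherwise.
\begin{enumerate}
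\item[(F1)] Some $\alpha$ or $\beta$ precedes some $\pi$.
\item[(F2)] $I$ reads $\gamma_0$ and the $\alpha$ precedes some $\pi_0$; or $I$ reads a state with the halting line and the $\alpha$ precedes some $\pi_1$.
\item[(F3)] $w$ is paced, $I$ and $J$ read linked states, and the $\alpha$ precedes the $\beta$.
\end{enumerate}
If $I$ reads $(\ell,\nu)$ and $J$ reads $(\ell',\nu')$ in a paced string, then $\nu-\nu'\in\{0,1\}^2$. Whether these states are linked depends only on this difference, on the lines, and on which counters are zero. So a finite automaton computing $F$ can be constructed from the machine.

In $K$ the main events are always enabled. Agent $C_1$ also owns events $\varphi$ and $\rho$, which occur in the cyclic order $\varphi^6\rho$. Each $\rho$ ends a \emph{round}. A further event $\omega$ of $C_1$ is enabled exactly when some round has been completed and the string $w$ of main events of the last completed round has $F(w)=1$.

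Finally, each agent has a bit, initially $0$, and a private event that is enabled exactly when this bit is $1$. An event with a partner flips the partner's bit, and $\rho$ flips all eight bits. The private events and $\omega$ change nothing. This defines a regular prefix-closed language $K$. It is the monolithic behavior for the specification $K$ and one-state agents, with all events controllable and all states marked.

By Lemma~\ref{lem:basic}(iii), in every localization an event with a partner has that partner in its session, and $\rho$ has all agents in its session and costs $7$.

\emph{If the machine does not halt, then $R^*\le1$.} Let $\kappa(\gamma)=1$ if the machine halts from $\gamma$, and $\kappa(\gamma)=0$ otherwise. Then $\kappa(\gamma_0)=0$, and linked states have the same value. Consider the following protocol.

Each agent keeps its bit and records the main events of the current round in whose sessions it took part. Agent $C_1$ also keeps its position in the cycle $\varphi^6\rho$ and the last value of $F$. An event with a partner calls only that partner. At $a_0$ agent $I_1$ copies the record of $I_2$, and at $b_0$ agent $J_1$ copies that of $J_2$. If $\alpha_\ell$ occurs when the record of $I_1$ is $a_1^{\nu_1}a_0$ and the copied record is $a_2^{\nu_2}a_0$, it calls $B_{\kappa(\ell,\nu)}$. Otherwise it calls $B_0$. The events $\beta_\ell$ are treated symmetrically. The event $\rho$ calls everyone, and all remaining events are silent.

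The records pooled at $\rho$ determine $F(w)$. Those of $C_i$, $I_i$ and $J_i$ show what is read and whether $w$ is paced. Every $\alpha$ and $\beta$ is recorded by some $B_j$, which also records every $\pi$; this decides (F1). In the two cases of (F2), the $\alpha$ is recorded by $B_0$ and $B_1$ respectively, along with every $\pi_0$ or $\pi_1$. If $I$ and $J$ read linked states, the $\alpha$ and the $\beta$ are recorded by the same $B_j$; this decides (F3).

So the protocol is a localization. Each main event costs $1$, and each $\rho$ costs $7$ and is preceded in its round by six silent events. Hence $c(r)\le|r|$ for every run $r$.

\emph{If the machine halts, then $R^*>1$.} Let $\gamma_0,\dots,\gamma_t$ be its computation, with all counter values at most $H$. Let $\Pi$ be any localization, and let $x$ be a reachable configuration at the start of a round. We claim that some string $w$ of main events with $|w|\le4H+3$ costs more than $|w|$ from $x$. Suppose not.

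Let $\nu,\nu'\in[0,H]^2$ with $\nu-\nu'\in\{0,1\}^2$. Put $u=u_1u_2a_0b_0$, where $u_i$ is the prefix of $a_ib_ia_ib_i\cdots$ with $\nu_i$ occurrences of $a_i$ and $\nu'_i$ of $b_i$. Every event of $u\pi$, $u\pi_0$ and $u\pi_1$ costs at least $1$, and hence exactly $1$. So its session consists of its owner and its partner. It also follows that $\alpha_\ell$ and $\beta_\ell$, executed directly after $u$, call at most one agent.

Suppose that two main events $\sigma,\sigma'$ have disjoint sessions directly after $u$. By Lemma~\ref{lem:basic}(i), $u\sigma\sigma'$ and $u\sigma'\sigma$ reach the same configuration. They then have the same value of $F$, since this value decides whether $\varphi^6\rho\omega$ can follow. Now $F(u\alpha_\ell\pi)=1$ and $F(u\pi\alpha_\ell)=0$. So the session of $\alpha_\ell$ meets $\{B_0,B_1\}$, and it is $\{I_1,B_j\}$ for some $j$.

The index $j$ is determined by $\ell$ and the state of $I_1$ after $u$, because $B_j$ is the first agent called. This state depends on $\nu$ but not on $\nu'$. Indeed, $u_i$ involves only $C_i,I_i,J_i$, and the state of $I_i$ after $u_i$ is fixed by the prefix of $u_i$ up to its last $a_i$. The session of $a_0$ then reads only $I_1$ and $I_2$. We may therefore write $j=f(\ell,\nu)$. In the same way, $\beta_\ell$ has session $\{J_1,B_{f'(\ell,\nu')}\}$ for some function $f'$.

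Apply the same exchange argument to (F2). The session of $\pi_j$ is $\{B_j,C_1\}$, so $f(\gamma_0)=0$ and $f(\gamma_t)=1$. Applied to (F3), it gives $f(\ell,\nu)=f'(\ell',\nu')$ whenever these states are linked and $\nu-\nu'\in\{0,1\}^2$. Taking equal states yields $f=f'$. Consecutive machine states differ by at most one in a single counter, so one of their two orders meets the condition on $\nu-\nu'$. Hence $f(\gamma_0)=f(\gamma_1)=\dots=f(\gamma_t)$, a contradiction.

By the claim, every round can be played as a string $w\varphi^6\rho$ of length at most $4H+10$ whose price exceeds its length by at least $1$. Thus $R(\Pi)\ge1+1/(4H+10)$ for every localization $\Pi$. This proves the first assertion.

Finally, suppose that every instance had an optimal finite-state localization. Then a machine would fail to halt exactly when its language $K$ had a finite-state localization of rate at most $1$. The non-halting machines could then be enumerated, which is impossible.
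\end{proof}

\section{Case Study: Batch Station}\label{sec:case}

Two machines put parts into a common bin of capacity $m\ge1$, by events $a_1$ and $a_2$. When the bin is full both must stop, and machine~1 ships the batch by an event $b$. Thus $K$ is the prefix closure of $(\{a_1,a_2\}^mb)^*$. The state $q\in[0,m]$ of \SUP\ is the number of free slots.

Each of the three events changes the other machine's enabled set at some state. By Lemma~\ref{lem:basic}(iii), a localization with fixed communication event sets, as in \cite{CW10,CW13}, must communicate all three. Its rate is $1$.

Consider instead the control boxes. At $q=0$ the only one contains just the empty string, since $b$ changes $\En_2$. At $q\ge1$, a string with $i_1$ events $a_1$ and $i_2$ events $a_2$ that fills the bin satisfies Definition~\ref{def:box}(ii) only if $i_1=i_2=q$, which is impossible. So the control boxes at $q$ are given by quotas $z_1,z_2\ge0$ with $z_1+z_2\le q-1$, machine $k$ being allowed $z_k$ silent deposits.

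For any quotas, the machine with the smaller one can end the phase with at least $\lfloor q/2\rfloor$ slots still free. For $z_1=z_2=\lfloor(q-1)/2\rfloor$, every phase leaves at most $\lfloor q/2\rfloor$ slots free. The best box protocol thus uses $\lfloor\log_2m\rfloor+1$ sessions to fill the bin in the worst case, and one more to ship it. By Theorem~\ref{thm:bus},
\[
R^*=\frac{\lfloor\log_2m\rfloor+2}{m+1}.
\]
For $m=1000$, at most $11$ of the $1001$ events of a batch are communicated, and the controlled behavior is unchanged.

Halving the remaining slack is a known technique for distributed threshold counting \cite{CMY11}. Here it arises from the control boxes of the supervisor, and Theorem~\ref{thm:alg} finds an optimal bus protocol for any supervisor, whether or not it has an arithmetic structure.

\section{Conclusions}\label{sec:concl}

We have studied the least communication with which independent agents can implement a monolithic supervisor, when events trigger instantaneous two-way sessions priced by their participants. On a bus, an optimal protocol has quadratic size and is found in time polynomial in the size of the supervisor. On trees, the optimum is computable and is attained with finite memory. On general networks it can be approximated to any accuracy, while the exact problem is undecidable.

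We have not determined the complexity of the problem on trees. Also open are one-way messages, prices per bit, shared events, and a version of the bus algorithm that works directly on the symbolic state tree representation of \cite{CW13}.

\begin{thebibliography}{99}

\bibitem{CW10} K.~Cai and W.~M. Wonham, ``Supervisor localization: a top-down approach to distributed control of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~3, 2010.

\bibitem{CW13} K.~Cai and W.~M. Wonham, ``Supervisor localization of discrete-event systems based on state tree structures,'' arXiv:1306.5441, 2013.

\bibitem{RW87} P.~J. Ramadge and W.~M. Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, 1987.

\bibitem{WS96} K.~C. Wong and J.~H. van Schuppen, ``Decentralized supervisory control of discrete-event systems with communication,'' CWI report, 1996.

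\bibitem{BL00} G.~Barrett and S.~Lafortune, ``Decentralized supervisory control with communicating controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~9, 2000.

\bibitem{SR16} D.~Sears and K.~Rudie, ``Minimal sensor activation and minimal communication in discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol.~26, 2016.

\bibitem{RLL03} K.~Rudie, S.~Lafortune, and F.~Lin, ``Minimal communication in a distributed discrete-event system,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~6, 2003.

\bibitem{WLL08} W.~Wang, S.~Lafortune, and F.~Lin, ``Minimization of communication of event occurrences in acyclic discrete event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.

\bibitem{Ri08} S.~L. Ricker, ``Asymptotic minimal communication for decentralized discrete-event control,'' in \emph{Proc. WODES}, 2008.

\bibitem{AP23} Y.~Abd Alrahman and N.~Piterman, ``Correct-by-design teamwork plans for multi-agent systems,'' arXiv:2301.01257, 2023.

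\bibitem{Zi87} W.~Zielonka, ``Notes on finite asynchronous automata,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~21, 1987.

\bibitem{KM13} S.~Krishna and A.~Muscholl, ``A quadratic construction for Zielonka automata with acyclic communication structure,'' \emph{Theor. Comput. Sci.}, vol.~503, 2013.

\bibitem{GGMW13} B.~Genest, H.~Gimbert, A.~Muscholl, and I.~Walukiewicz, ``Asynchronous games over tree architectures,'' in \emph{Proc. ICALP}, 2013; arXiv:1204.0077.

\bibitem{MW14} A.~Muscholl and I.~Walukiewicz, ``Distributed synthesis for acyclic architectures,'' in \emph{Proc. FSTTCS}, 2014; arXiv:1402.3314.

\bibitem{LMP26} M.~Lehaut, A.~Muscholl, and N.~Piterman, ``From trees to tree-like: distribution and synthesis for asynchronous automata,'' arXiv:2601.14078, 2026.

\bibitem{SSK07} I.~Sharfman, A.~Schuster, and D.~Keren, ``A geometric approach to monitoring threshold functions over distributed data streams,'' \emph{ACM Trans. Database Syst.}, vol.~32, no.~4, 2007.

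\bibitem{BCDGR11} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin, ``Faster algorithms for mean-payoff games,'' \emph{Formal Methods Syst. Des.}, vol.~38, 2011.

\bibitem{Gi22} H.~Gimbert, ``Distributed asynchronous games with causal memory are undecidable,'' \emph{Log. Methods Comput. Sci.}, vol.~18, no.~3, 2022.

\bibitem{BB15} D.~Berwanger and M.~van den Bogaard, ``Consensus game acceptors,'' in \emph{Proc. DLT}, 2015.

\bibitem{Mi67} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{CMY11} G.~Cormode, S.~Muthukrishnan, and K.~Yi, ``Algorithms for distributed functional monitoring,'' \emph{ACM Trans. Algorithms}, vol.~7, no.~2, 2011.

\end{thebibliography}

\end{document}
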